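\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,dsfont,enumitem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Val}{Val}
\newcommand{\id}{\mathsf{id}}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Less noisy channels, small ancillas,\\ and the distance from degradability}
\author{Claude}
\date{Autonomous unpublished manuscript}
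\maketitle

\begin{abstract}
A channel is degradable into a channel with $d$-dimensional output exactly when it is less noisy, in the min-entropy sense, in the presence of a $d$-dimensional ancilla. We ask how much of this survives with an ancilla of dimension $k\le d$. We construct a classical channel that wins every such comparison against a classical-to-quantum channel, although all its post-processings stay at trace distance at least $1-O(\eps)$ from that channel, where $\eps=k/\sqrt{d\max\{k,\log d\}}$. Ancillas of dimension $o(d)$ therefore do not certify even approximate degradability. Among classical-to-quantum channels, the order of $\eps$ is optimal for every $k$ if positive post-processings are allowed. For completely positive ones, it is optimal when $k\ge2$ is fixed and when $k\ge72\log d$.
\end{abstract}

\section{Introduction}

Suppose that one channel performs at least as well as another in every guessing game that we can set up. Does it follow that the first can imitate the second, at least roughly? Buscemi~\cite{buscemi}, building on Refs.~\cite{shmaya,chefles,buscemi2012}, showed that the answer depends on the ancilla allowed in the games. Without an ancilla, the two channels are related by a \emph{statistical morphism}, a linear map that need not be physical. This map can be replaced by a quantum channel in two cases: when the second channel has commuting outputs, and when the games use an ancilla as large as its output. For an output of $n$ qubits, the latter condition asks for $n$ further qubits.

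It is known that the ancilla cannot simply be dropped or shrunk. Matsumoto~\cite{matsumoto} found a commuting pair of states that beats a pair of qubit states in all unassisted games, but is not mapped to it by any positive trace-preserving map. Churilov~\cite{churilov} used $k$-positive maps to separate all ancilla dimensions $k$ below the output dimension $d$. He also computed the largest conversion error that escapes a $k$-dimensional ancilla among depolarizing channels: it is $(d-k)/(d(d^2-1))$, which is at most $1/d^2$. Jen\v{c}ov\'a~\cite{jencova} characterized approximate degradability, but with an ancilla of full size. These results leave room for a small ancilla to certify degradability up to a small error.

Here we show that it does not, and we measure the failure. For any $k=o(d)$, for instance with $0.99n$ ancillary qubits, the error can tend to its largest possible value, even when the first channel is classical. For $k\ge\log d$ our examples have error at least $1-O(\sqrt{k/d})$, and for smaller $k$ at least $1-O(k/\sqrt{d\log d})$. We prove converse bounds for all pairs of classical-to-quantum channels. They match the examples for every $k$ if the post-processing is only required to be positive. If it must be completely positive, they match for fixed $k\ge2$ and for $k\ge72\log d$. The ratio $\sqrt{d/k}$ also occurs in the work of Aubrun \emph{et al.}~\cite{aubrun}, who found $k$-positive trace-preserving maps with diamond norm at least of this order. A large diamond norm, however, is witnessed by non-positive outputs, so it does not by itself separate two channels.

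The examples rest on one idea: the input is hidden in a list of random decoys. The list gives an unbiased estimate of the desired output state. This estimate is far from positive, but it is very probably positive on all the $k$-dimensional subspaces that any one measurement inspects. For $k<\log d$, a multiplicative version of the estimate allows longer lists. The converse uses a random game and a Gaussian matrix inequality that does not depend on the output dimension of the first channel.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} states the results. The examples are built in Section~\ref{sec:examples}, and the converse is proved in Section~\ref{sec:converse}. Section~\ref{sec:conclusions} lists what remains open. The Gaussian inequality is proved in Appendix~\ref{sec:appendix}.

\section{Notations and definitions}\label{sec:notation}

Alphabets are finite and quantum systems have finite dimension.
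\begin{itemize}
\item Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. For integers $d\ge2$ and $1\le k\le d$ we put
\[
h=\max\{k,\log d\},\qquad \eps=\frac{k}{\sqrt{dh}}\le\sqrt{\frac kd}.
\]
\item The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Norms of random variables are written $\|\cdot\|_{L^p}$. Transposition of the first tensor factor is denoted by $\Gamma$.
\item A \textbf{cq-channel} is a family of density operators indexed by an alphabet $\sX$. We compare a \textbf{source} $\mE=\{\sigma^x_R\}$ with a \textbf{target} $\mE'=\{\tau^x_S\}$, where $\sH_S=\C^d$ and $\sH_R$ is arbitrary. The source is \textbf{classical} if its outputs commute.
\item An \textbf{instrument} is a family of completely positive maps $\Lambda_j$ whose sum is trace-preserving (CPTP). Equivalently, it is a family of Choi operators $J_j\ge0$ with $\sum_j\Tr_{\rm out}J_j=\one$, where $\Tr[F\Lambda_j(\sigma)]=\Tr[J_j(F\otimes\sigma^T)]$. For $A_{SR}\ge0$ we have the duality~\cite{krs}
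\begin{equation}\label{eq:sdp}
\max\{\Tr[JA]:J\ge0,\ \Tr_SJ=\one\}=\min\{\Tr Y:A\le\one_S\otimes Y\}.
\end{equation}
\item A \textbf{design} on $\C^k$ is a finite family of rank-one projections $\varphi$, with probabilities $q_\varphi$, such that $\sum_\varphi q_\varphi\,\varphi\otimes\varphi=(\one+\mathbb F)/(k(k+1))$, where $\mathbb F$ is the swap. Carath\'eodory's theorem, applied to the Haar average, gives a design with at most $k^4+1$ elements. For every $Z$,
\begin{equation}\label{eq:design}
\sum_\varphi kq_\varphi\,\varphi=\one,\qquad
\sum_\varphi kq_\varphi\,\varphi\,\Tr\big[((k+1)\varphi-\one)Z\big]=Z.
\end{equation}
\end{itemize}

\subsection{Bounded ancillas and deficiency}

Recall that, for classical $U$, the quantity $2^{-\Hmin(U|Q)}$ is the optimal probability of guessing $U$ by measuring $Q$.

\begin{definition}[Less noisy with a bounded ancilla]\label{def:order}
Let $\sH_{S'}=\C^k$. We write $\mE\succeq_k\mE'$ if, for every finite family of operators $\vartheta^{ux}_{S'}\ge0$ of total trace one, the states
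\[
\sigma_{US'R}=\sum_{u,x}\kb uu\otimes\vartheta^{ux}\otimes\sigma^x,\qquad
\tau_{US'S}=\sum_{u,x}\kb uu\otimes\vartheta^{ux}\otimes\tau^x
\]
satisfy $\Hmin(U|S'R)_\sigma\le\Hmin(U|S'S)_\tau$.
\end{definition}

A cq-channel is also a CPTP map that first measures its input. Definition~\ref{def:order} therefore covers all input ensembles, including those entangled with the ancilla. For $k=d$ it is equivalent to degradability~\cite[Corollary~4]{buscemi}.

\begin{definition}[Deficiency]
We set
\[
\delta(\mE,\mE')=\min_{\mT\ \mathrm{CPTP}}\ \max_x\ \tfrac12\|\tau^x-\mT(\sigma^x)\|_1 .
\]
The same minimum over all positive trace-preserving maps is denoted by $\delta_+(\mE,\mE')$.
\end{definition}

Preparing $\one/d$ shows that $\delta_+\le\delta\le1-1/d$. For a classical source $\delta_+=\delta$, because a positive map preceded by a complete dephasing is completely positive.

\section{The trade-off between ancilla dimension and deficiency}\label{sec:main}

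\begin{proposition}\label{prop:main}
There are absolute constants $c,C>0$ such that the following hold for all $d\ge2$ and $1\le k\le d$, for cq-channels whose target has output dimension $d$.
\begin{enumerate}[label=\roman*)]
\item There is a pair $\mE\succeq_k\mE'$, with classical source, such that $\delta=\delta_+\ge1-C\eps$.
\item Every pair $\mE\succeq_k\mE'$ satisfies $\delta_+\le1-c\eps$.
\item Every pair $\mE\succeq_k\mE'$ satisfies $\delta\le1-c\eps$ if $k\ge72\log d$, and $\delta\le1-c\eps/\sqrt k$ if $k\ge2$.
\item The largest value of $\delta$ over pairs $\mE\succeq_1\mE'$ is $1-2/(d+1)$.
\end{enumerate}
\end{proposition}

Point (iv) is essentially the known optimal fidelity of approximate transposition~\cite{transposition}, and is included for comparison. Let $\Delta_k(d)$ and $\Delta_k^+(d)$ be the suprema of $\delta$ and $\delta_+$ over pairs of cq-channels with $\mE\succeq_k\mE'$ and target dimension $d$. The proposition then reads as follows.

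\begin{corollary}\label{cor:rates}
Uniformly in $1\le k\le d$,
\[
1-\Delta^+_k(d)=\Theta\left(\frac{k}{\sqrt{d\max\{k,\log d\}}}\right).
\]
Moreover,
\[
1-\Delta_k(d)=
\begin{cases}
2/(d+1)&\text{for }k=1,\\
\Theta\big(1/\sqrt{d\log d}\big)&\text{for each fixed }k\ge2,\\
\Theta\big(\sqrt{k/d}\big)&\text{for }72\log d\le k\le d.
\end{cases}
\]
In particular, $\Delta_{k(d)}(d)\to1$ if and only if $k(d)=o(d)$.
\end{corollary}

Thus the first ancillary qubit changes the exponent of $d$, and any fixed number of further qubits changes only the constant.

The examples also limit the extension lemma~\cite[Lemma~2]{buscemi}. Recall that a linear map $\mL$ is a statistical morphism of $\mN$ if every POVM performed after $\mL\circ\mN$ has the same statistics as some POVM performed after $\mN$.

\begin{corollary}
For $d\ge2$ and $1\le k\le d$ there are CPTP maps $\mN$ and $\mN'=\mL\circ\mN$, with $\mL$ linear and $\mN'$ of output dimension $d$, such that $\id_k\otimes\mL$ is a statistical morphism of $\id_k\otimes\mN$, and yet
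\[
\|\mN'-\mT\circ\mN\|_\diamond\ge2-C\sqrt{k/d}
\]
for every positive trace-preserving $\mT$.
\end{corollary}

\begin{proof}
Regard the pair in Proposition~\ref{prop:main}(i) as CPTP maps $\mN,\mN'$. By~\cite[Proposition~1]{buscemi}, the unassisted min-entropy ordering of two channels is equivalent to the existence of a statistical morphism taking the first to the second. Applied to $\mN,\mN'$, this gives $\mL$. Applied to $\id_k\otimes\mN$ and $\id_k\otimes\mN'$, it gives the POVMs required for $\id_k\otimes\mL$.
\end{proof}

\section{First bound: hiding the input in a list}\label{sec:examples}

We prove Proposition~\ref{prop:main}(i). Fix a large absolute constant $C_1$. We may assume that $d$ is large in terms of $C_1$, since for bounded $d$ two constant channels suffice after enlarging $C$. Put
\begin{equation}\label{eq:parameters}
L=\lceil1/\eps\rceil,\qquad r=\lceil C_1\eps d\rceil,\qquad\eta=d^{-2/3},
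\qquad\text{so that}\quad L\le d,\quad \frac Lr\le\frac{2h}{C_1k^2}.
\end{equation}
An input is an $r$-tuple $x=(z_1,\dots,z_r)$ of vectors in $\{\pm1\}^d$. Define
\[
\rho^x=\frac1{rd}\sum_{s=1}^rz_sz_s^T,\qquad Y_x=d\rho^x-\one.
\]
The two channels are the following.
\begin{itemize}
\item The \textbf{target} outputs $\tau^x=(1-\eta)\rho^x+\eta\one/d$.
\item The \textbf{source} reveals $x$ with probability $\eta$. Otherwise it outputs the multiset $\{x,x_2,\dots,x_L\}$, where the decoys $x_2,\dots,x_L$ are independent uniform inputs.
\end{itemize}

In this section $x_1,\dots,x_L$ are independent and uniform. Note that $\E Y_{x_1}=0$, $\Tr Y_x=0$ and $Y_x\ge-\one$. We need two standard estimates. First, for Hermitian $H$,
\begin{equation}\label{eq:bonami}
\|\Tr[HY_{x_1}]\|_{L^{200}}\le C\|H\|_2/\sqrt r .
\end{equation}
Indeed, $\Tr[HY_{x_1}]$ is a polynomial of degree two in independent signs, with second moment at most $2\|H\|_2^2/r$. Such polynomials satisfy $\|\cdot\|_{L^p}\le(p-1)\|\cdot\|_{L^2}$ for $p\ge2$~\cite[Theorem~9.21]{odonnell}. Second, for an isometry $V:\C^j\to\C^d$ and $1\le l\le L$,
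\begin{equation}\label{eq:net}
\Pr\big\{\|V^\dag(Y_{x_1}+\dots+Y_{x_l})V\|>\tfrac12\big\}\le2\cdot81^je^{-cr/l}.
\end{equation}
To see this, fix a unit vector $v$. The $rl$ variables $|\langle v,z\rangle|^2-1$ are independent, centered and uniformly subexponential. By Bernstein's inequality, their sum exceeds $r/4$ in modulus with probability at most $2e^{-cr/l}$. A union bound over a $1/4$-net of the unit sphere of $\C^j$, of size at most $81^j$, gives~\eqref{eq:net}; see~\cite[Sections~2.8 and~4.4]{vershynin}.

\begin{lemma}\label{lem:far}
These channels satisfy $\delta_+\ge1-C\eps$.
\end{lemma}

\begin{proof}
Let $Q_x$ be the spectral projection of $r\rho^x$ for $[1/2,\infty)$. The nonzero eigenvalues of $r\rho^x$ are those of the Gram matrix $G_x=(\langle z_s,z_{s'}\rangle/d)_{s,s'}$. Since $t\le2(1-t)^2$ on $[0,1/2]$,
\[
\E\Tr[(\one-Q_{x_1})\rho^{x_1}]\le\frac2r\,\E\|G_{x_1}-\one\|_2^2=\frac{2(r-1)}d .
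\]
Hence $\E\Tr[Q_{x_1}\tau^{x_1}]\ge1-\eta-2r/d$.

A positive trace-preserving $\mT$ assigns a state to each output of the source. Given the multiset, a uniform input is equally likely to be any of its $L$ entries. Using $Q_x\le2r\rho^x$, we get
\[
\E\Tr[Q_{x_1}\mT(\sigma^{x_1})]\le\eta+\E\Big\|\frac1L\sum_lQ_{x_l}\Big\|\le\eta+\frac{2\,\E\|Z\|^2}{Ld},
\]
where $Z$ is a $d\times rL$ matrix of independent signs. It satisfies $\E\|Z\|^2\le C(d+rL)$~\cite[Theorem~4.4.5]{vershynin}. Therefore $1-\delta_+\le2\eta+C(1/L+r/d)\le C\eps$.
\end{proof}

\subsection{From signed responses to measurements}

It remains to prove $\mE\succeq_k\mE'$. Every guessing problem on $\C^k\otimes\C^d$ is solved optimally by a POVM with at most $(kd)^2$ elements, all of rank one, followed by a relabeling. Indeed, split an optimal POVM into rank-one elements and optimize their weights. This is a bounded linear program with $(kd)^2$ equality constraints, so it has an optimal solution with at most that many nonzero weights.

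Fix such a POVM $\{P^u\}$ and define
\[
\Phi_u(Z)=\Tr_S[P^u(\one\otimes Z)],\qquad N_u=\Phi_u(\one/d).
\]
The maps $\Phi_u$ are positive, $\sum_u\Phi_u(Z)=(\Tr Z)\one$, and $\Phi_u(\rho^x)\le dN_u$. A vector in $\C^k\otimes\C^d$ has Schmidt rank at most $k$. So there are isometries $V_u:\C^k\to\C^d$ with
\begin{equation}\label{eq:support}
\Phi_u(Z)=\Phi_u(V_uV_u^\dag ZV_uV_u^\dag).
\end{equation}
It suffices to find a POVM $\{\tilde P^u\}$ on $\C^k\otimes\sH_R$ such that
\begin{equation}\label{eq:simulation}
\Tr_R[\tilde P^u(\one\otimes\sigma^x)]=\Phi_u(\tau^x)\qquad\text{for all }u,x,
\end{equation}
since the two POVMs then have the same statistics in every game.

\begin{definition}[Signed responses]
A \emph{signed response} is a family of symmetric functions $\omega_u(x_1,\dots,x_L)$, with values in the Hermitian $k\times k$ matrices, such that $\sum_u\omega_u=\one$ and:
\begin{enumerate}[label=(R\arabic*)]
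\item for all $x$ outside a set of probability at most $d^{-3}$, and all $u$,
\[
\E[\omega_u\mid x_1=x]\le\Phi_u(\rho^x)+\tfrac\eta2N_u;
\]
\item there is a symmetric function $M\ge0$ with $\E M\le d^{-4}$ and $\omega_u\ge-MN_u$ for all $u$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:clean}
If a signed response exists, then some POVM satisfies Eq.~\eqref{eq:simulation}.
\end{lemma}

\begin{proof}
Call $x$ \emph{exceptional} if it violates (R1) or if $\E[M\mid x_1=x]>1/d$. Exceptional inputs have probability at most $2d^{-3}$. So the event $\mathcal B$ that some decoy is exceptional has probability at most $2d^{-2}$.

We attach a POVM $\{\xi_u\}$ on $\C^k$ to each multiset. If no entry is exceptional, let $\xi_u=(\omega_u+MN_u)/(1+M)$. Otherwise let $\xi_u$ be the average of $\Phi_u(\rho^{x'})$ over the exceptional entries $x'$. For true input $x$ we have, pointwise,
\[
\xi_u\le
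\begin{cases}
\Phi_u(\rho^x)+d\,1_{\mathcal B}N_u&\text{if $x$ is exceptional},\\
\omega_u+MN_u+d\,1_{\mathcal B}N_u&\text{otherwise}.
\end{cases}
\]
Since $3/d\le\eta/2$, it follows that $\E[\xi_u\mid x_1=x]\le\Phi_u(\rho^x)+\eta N_u$ for \emph{every} $x$. Hence the operators
\[
\frac1\eta\Big(\Phi_u(\tau^x)-(1-\eta)\,\E[\xi_u\mid x_1=x]\Big)
\]
are positive, and they sum to $\one$. Measure the ancilla with these operators when the source reveals $x$, and with $\{\xi_u\}$ when it outputs a multiset. This gives Eq.~\eqref{eq:simulation}.
\end{proof}

\subsection{Large ancillas: an additive response}

\begin{lemma}\label{lem:large}
A signed response exists if $k\ge\log d$.
\end{lemma}

\begin{proof}
Let $Y=\sum_lY_{x_l}$ and $\omega_u=\Phi_u(\one+Y)/d$. Then $\sum_u\omega_u=\one$ and $\E[\omega_u\mid x_1=x]=\Phi_u(\rho^x)$. We always have $\omega_u\ge-LN_u$. By Eq.~\eqref{eq:support}, $\omega_u\ge0$ whenever $\|V_u^\dag YV_u\|\le1/2$. Set $M=0$ if this holds for all $u$, and $M=L$ otherwise. By~\eqref{eq:parameters} and~\eqref{eq:net},
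\[
\E M\le d\cdot d^4\cdot2\cdot81^ke^{-cC_1k/2},
\]
which is at most $d^{-4}$ for large $C_1$.
\end{proof}

\subsection{Small ancillas: a multiplicative response}

For $k$ much smaller than $\log d$, the list is too long for the additive response to stay positive. We use products instead, and restore the normalization by a linear correction. To keep that correction small, we first remove a subspace on which the normalization constraints may concentrate.

\begin{lemma}\label{lem:small}
A signed response exists if $k<\log d$.
\end{lemma}

\begin{proof}
\emph{Step 1: scalar coordinates.} Take a design on $\C^k$ with at most $k^4+1$ elements. For each of the at most $d^3$ pairs $\alpha=(u,\varphi)$ put
\[
w_\alpha=\frac{kq_\varphi}d\,\Phi_u(V_u\varphi V_u^\dag),\qquad H_\alpha=V_u\big((k+1)\varphi-\one\big)V_u^\dag .
\]
Then $w_\alpha\ge0$, $\Tr H_\alpha=1$ and $\|H_\alpha\|_2\le2k$. By Eqs.~\eqref{eq:design} and~\eqref{eq:support},
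\begin{equation}\label{eq:coordinates}
\sum_\varphi w_{u\varphi}=N_u,\qquad\sum_\varphi\Tr[H_{u\varphi}Z]\,w_{u\varphi}=\Phi_u(Z)/d .
\end{equation}
For a real vector $f=(f_\alpha)$ let $\mathcal Af=\sum_\alpha f_\alpha w_\alpha$. Give the range of $\mathcal A$, of dimension $n\le k^2$, the norm whose unit ball is $\{\mathcal Af:\|f\|_\infty\le1\}$. Auerbach's lemma provides a basis $e_1,\dots,e_n$ of unit vectors whose coordinate functionals $e_i^*$ have norm one. Thus
\[
e_i=\mathcal Ag^{(i)}\ \text{ with }\ \|g^{(i)}\|_\infty\le1,\qquad\sum_\alpha|e_i^*(w_\alpha)|=1.
\]
In particular $\nu_\alpha=n^{-1}\sum_i|e_i^*(w_\alpha)|$ is a probability distribution.

\emph{Step 2: removing a subspace.} The operator $\bar\nu=\sum_{u,\varphi}\nu_{u\varphi}V_uV_u^\dag$ has trace $k$. Let $\Pi$ project onto eigenvectors for its $D=\lceil d^{1/4}\rceil$ largest eigenvalues, so that $\|\Pi^\perp\bar\nu\,\Pi^\perp\|\le k/D$. Put
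\[
H'_\alpha=H_\alpha-\Pi H_\alpha\Pi+\Pi/d,
\]
and note that $\|H'_\alpha\|_2\le3k$. We claim that, for real numbers $y_\alpha$,
\begin{equation}\label{eq:frame}
\Big\|\sum_\alpha\nu_\alpha y_\alpha H'_\alpha\Big\|_2\le\frac{5k^{3/2}}{\sqrt D}\Big(\sum_\alpha\nu_\alpha y_\alpha^2\Big)^{1/2}.
\end{equation}
Write $H'_\alpha=\Pi^\perp H_\alpha+\Pi(\Pi^\perp H_\alpha)^\dag+\Pi/d$. If $\|Z\|_2=1$, then
\[
\sum_\alpha\nu_\alpha|\Tr[Z\Pi^\perp H_\alpha]|^2\le4k^2\sum_{u,\varphi}\nu_{u\varphi}\|Z\Pi^\perp V_u\|_2^2\le4k^3/D.
\]
By Cauchy--Schwarz, each of the first two terms contributes at most $2k^{3/2}/\sqrt D$ to the constant in~\eqref{eq:frame}. The third contributes $\sqrt D/d\le1/\sqrt D$. This proves the claim.

\emph{Step 3: the response.} Let
\[
Y'_x=Y_x-\Pi Y_x\Pi+\Tr[\Pi Y_x]\,\one/d,\qquad a_\alpha(x)=\Tr[H_\alpha Y'_x]=\Tr[H'_\alpha Y_x].
\]
Since $Y'_x$ is traceless, Eq.~\eqref{eq:coordinates} gives $\mathcal Aa(x)=0$. Define
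\[
Z^{(l)}_\alpha=\prod_{j\le l}\big(1+4a_\alpha(x_j)\big),\qquad f_\alpha=\frac{Z_\alpha^{(L)}-1}4,\qquad\zeta_i=e_i^*(\mathcal Af),\qquad t=f-\sum_i\zeta_ig^{(i)}.
\]
Then $\mathcal At=0$. By independence, $\E[f\mid x_1=x]=a(x)$. Hence $\E[\zeta_i\mid x_1]=0$ and $\E[t\mid x_1=x]=a(x)$. The symmetric functions
\[
\omega_u=\frac1d\,\Phi_u\Big(\one-\frac\Pi2+\frac D{2d}\one\Big)+\sum_\varphi t_{u\varphi}w_{u\varphi}
\]
sum to $\one$. Writing $T_x=\Pi(Y_x+\one/2)\Pi$, we find
\[
\E[\omega_u\mid x_1=x]=\Phi_u(\rho^x)-\frac1d\,\Phi_u(T_x)+\frac{\Tr T_x}d\,N_u .
\]
By~\eqref{eq:net}, $0\le T_x\le\Pi$ except with probability $2\cdot81^De^{-cr}$. This is at most $d^{-3}$, since $r\ge\sqrt{d/\log d}$. As $D/d\le\eta/2$, condition (R1) holds.

\emph{Step 4: positivity.} Let $p=200$. By~\eqref{eq:bonami}, $\|a_\alpha(x_1)\|_{L^p}\le Ck/\sqrt r\le d^{-1/5}$. Since $a_\alpha(x_1)$ is centered, the binomial expansion gives $\E(1+4a_\alpha(x_1))^p\le1+Ck^2/r$, with $C$ independent of $C_1$. So, by~\eqref{eq:parameters} and for large $C_1$,
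\begin{equation}\label{eq:products}
\E\big(Z_\alpha^{(l)}\big)^p\le e^{CLk^2/r}\le d\qquad(0\le l\le L).
\end{equation}
Each $\zeta_i$ is a sum of martingale differences:
\[
\zeta_i=\sum_{l=1}^L\Tr[K_{il}Y_{x_l}],\qquad K_{il}=\sum_\alpha e_i^*(w_\alpha)\,Z_\alpha^{(l-1)}H'_\alpha .
\]
We have $|e_i^*(w_\alpha)|\le k^2\nu_\alpha$. Hence~\eqref{eq:frame}, \eqref{eq:products} and Jensen's inequality bound the $L^p$ norm of $\|K_{il}\|_2$ by $5k^{7/2}D^{-1/2}d^{1/p}$. Martingale differences $m_l$ satisfy $\|\sum_lm_l\|_{L^p}^2\le C\sum_l\|m_l\|_{L^p}^2$, by the inequalities of Burkholder~\cite{burkholder} and Minkowski. Applying~\eqref{eq:bonami} conditionally on $x_1,\dots,x_{l-1}$, we obtain
\[
\Big\|\sum_i|\zeta_i|\Big\|_{L^p}\le Ck^{11/2}\sqrt{L/r}\;D^{-1/2}d^{1/p}\le C(\log d)^6d^{-0.12}\le\tfrac14d^{-1/10}.
\]

Let $\mathcal G$ be the event that $\sum_i|\zeta_i|\le1/4$ and $|a_\alpha(x_l)|\le1/4$ for all $\alpha,l$. By Markov's inequality,
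\[
\Pr(\mathcal G^c)\le d^{-20}+d^4(4d^{-1/5})^{200}\le2d^{-20}.
\]
On $\mathcal G$ we have $Z^{(L)}_\alpha\ge0$, and so $t_\alpha\ge-1/2$. The first term of $\omega_u$ is at least $N_u/2$, so $\omega_u\ge0$ on $\mathcal G$. In general $\omega_u\ge-\|t\|_\infty N_u$. Take $M=1_{\mathcal G^c}\|t\|_\infty$. Since $\|t\|_\infty\le\sum_\alpha|f_\alpha|+\sum_i|\zeta_i|$ has $L^2$ norm at most $2d^4$, Cauchy--Schwarz gives $\E M\le3d^{-6}$. This proves (R2).
\end{proof}

Lemmas~\ref{lem:clean}--\ref{lem:small} show that $\mE\succeq_k\mE'$. With Lemma~\ref{lem:far}, this proves Proposition~\ref{prop:main}(i).

\section{Second bound: what a small ancilla does guarantee}\label{sec:converse}

The source is now an arbitrary cq-channel. For a finite family $F=(F_j^x)$ of Hermitian $k\times k$ matrices, let
\[
\Val(\mE,F)=\max_{\{\Lambda_j\}}\sum_{j,x}\Tr[F_j^x\Lambda_j(\sigma^x)],
\]
where the instruments have output space $\C^k$. The first lemma is the usual dense-coding reduction (compare~\cite[Proposition~2]{jencova}).

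\begin{lemma}\label{lem:value}
If $\mE\succeq_k\mE'$, then $\Val(\mE,F)\ge\Val(\mE',F)$ for every $F$.
\end{lemma}

\begin{proof}
Let $U_w$ be the $k^2$ Weyl unitaries. Use messages $u=(j,w)$, and take $\vartheta^{ux}$ proportional to $U_w(F_j^x)^TU_w^\dag+t\one$, with $t$ large enough to make all of these positive definite. Up to the common normalization, a POVM $\{P^{jw}\}$ succeeds with probability
\[
tk|\sX|+\sum_{j,x}\Tr\big[O_j\big((F_j^x)^T\otimes\sigma^x\big)\big],\qquad O_j=\sum_wU_w^\dag P^{jw}U_w .
\]
The operators $O_j^T/k$ are the Choi operators of an instrument. Every instrument arises in this way, from $P^{jw}=U_wO_jU_w^\dag/k^2$. The guessing probability is therefore an increasing affine function of $\Val$, and this function is the same for both channels.
\end{proof}

Let $G_1,\dots,G_d$ be independent $d\times k$ matrices with independent standard complex Gaussian entries. For $\theta\in\{0,1\}$ define
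\[
\mathcal R_\theta(Z)=Z-\theta\,\one_k\otimes\Tr_{\C^k}Z.
\]
Up to sign, $\mathcal R_1$ is the reduction map~\cite{reduction}. The next two lemmas estimate the value of a random game for the target and for the source.

\begin{lemma}\label{lem:target}
Let $Z_x$ be traceless Hermitian operators on $\C^d$ with $\sum_x\Tr[Z_x\tau^x]\ge0$, and let $F_j^x=\mathcal R_\theta(G_j^\dag Z_xG_j)$. Assume $k\ge2$ if $\theta=1$. Then
\[
\E\Val(\mE',F)\ge\frac k6\sum_x\Tr[Z_x\tau^x].
\]
\end{lemma}

\begin{proof}
By Schur's lemma, the unitary twirl of a linear map $\Psi$ on $m\times m$ matrices multiplies traceless matrices by
\begin{equation}\label{eq:twirl}
\frac{\operatorname{tr}\Psi-\Tr[\Psi(\one)]/m}{m^2-1},
\end{equation}
where $\operatorname{tr}\Psi$ is the trace of $\Psi$ as a linear map.

Put $n=dk$ and write the $d\times n$ matrix $(G_1,\dots,G_d)$ as $\Sigma^{1/2}W$, with $WW^\dag=\one$. The Wishart matrix $\Sigma$ is unitarily invariant, and $W=(W_1,\dots,W_d)$ is Haar distributed and independent of $\Sigma$. We use the instrument $\Lambda_j(\tau)=W_j^\dag\tau W_j$.

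We have $\E\Tr\Sigma=dn$ and $\E\Tr\Sigma^2=dn(d+n)\le2dn^2$. H\"older's inequality then gives $(\E\Tr\Sigma^{1/2})^2\ge d^2n/2$. By~\eqref{eq:twirl}, averaging over $\Sigma$ replaces $\Sigma^{1/2}Z_x\Sigma^{1/2}$ by $\chi Z_x$, where
\[
\chi\ge\frac{d^2n/2-n}{d^2-1}\ge\frac n3.
\]
The expected payoff is thus $\chi\sum_x\E\Tr[\Psi(W^\dag Z_xW)\,W^\dag\tau^xW]$. Here
\[
\Psi(Z)=\sum_j\big(P_jZP_j-\theta P_j\Tr[P_jZ]\big),
\]
and the $P_j$ project onto the $d$ coordinate blocks of $\C^n$. By~\eqref{eq:twirl} again, the payoff equals
\[
\chi\,\frac{nk-1-\theta(n-k)}{n^2-1}\sum_x\Tr[Z_x\tau^x].
\]
For $\theta=0$ the fraction is at least $k/(2n)$. For $\theta=1$ it equals $(k-1)/(n-1)$, which is again at least $k/(2n)$.
\end{proof}

\begin{lemma}\label{lem:gaussian}
Let $B$ be a Hermitian operator on $\C^d\otimes\sH$ such that
\[
\Tr_{\C^d}B=0,\qquad\|B\|\le1,\qquad-\one\le B^\Gamma\le b\,\one,
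\]
where $b\ge1$. Set $(\lambda,\beta)=(1,b)$ if $\theta=0$, and $(\lambda,\beta)=(2\sqrt k,2)$ if $\theta=1$. Then there is a random operator $y\ge0$ on $\sH$ with
\[
\mathcal R_\theta(G_j^\dag BG_j)\le\one_k\otimes y\quad\text{for all }j,\qquad
\E y\le\big(20\lambda\sqrt{dh}+3\beta\log d\big)\one .
\]
\end{lemma}

The proof is in Appendix~\ref{sec:appendix}.

\begin{remark}
The bound does not involve $\dim\sH$, and for $\theta=1$ it does not involve $b$. A large $b$ corresponds to a source that carries the transpose of the target. The choice $\theta=1$, useful as soon as $k\ge2$, removes the advantage of such sources.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:main}(ii) and (iii)]
Let $\mT$ range over positive trace-preserving maps for (ii), and over CPTP maps for (iii). Write the corresponding deficiency as $1-\gamma$, so that $0<\gamma\le1$. By the minimax theorem, applied in the variables $p_xQ_x$ and $\mT$, there are probabilities $p_x$ and operators $0\le Q_x\le\one$ such that
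\[
1-\gamma=\sum_xp_x\Tr[Q_x\tau^x]-\gamma_0,\qquad\gamma_0=\max_\mT\sum_xp_x\Tr[Q_x\mT(\sigma^x)].
\]
Clearly $\gamma_0\le\gamma$. Put $Z_x=p_x(Q_x-\Tr[Q_x]\one/d)$. The map that prepares $\one/d$ is among the competitors, so
\begin{equation}\label{eq:signal}
\sum_x\Tr[Z_x\tau^x]\ge1-\gamma .
\end{equation}

Let $A=\sum_xp_xQ_x\otimes(\sigma^x)^T$. Both $A$ and $A^\Gamma$ are positive. By Eq.~\eqref{eq:sdp}, $A\le\one\otimes Y_0$ with $\Tr Y_0\le\gamma$. We also have $A^\Gamma\le b\,\one\otimes Y_1$ with $\Tr Y_1\le\gamma$, for the following values of $b$.
\begin{itemize}
\item In case (ii), $b=1$. A CPTP map followed by transposition is a competitor, so Eq.~\eqref{eq:sdp} applies to $A^\Gamma$ with the same bound $\gamma$.
\item In case (iii), $b=1/\gamma$. Take $Y_1=\gamma\sum_xp_x(\sigma^x)^T$ and use $Q_x^T\le\one$.
\end{itemize}
Let $Y=Y_0+Y_1$, let $\sH$ be its support, and define
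\[
\tilde A=Y^{-1/2}AY^{-1/2},\qquad B=\tilde A-\one\otimes\Tr_S[\tilde A]/d .
\]
Since $0\le\tilde A\le\one$ and $0\le\tilde A^\Gamma\le b\one$, Lemma~\ref{lem:gaussian} applies to $B$. For $F_j^x=\mathcal R_\theta(G_j^\dag Z_xG_j)$ it gives
\[
\sum_xF_j^x\otimes(\sigma^x)^T=Y^{1/2}\,\mathcal R_\theta(G_j^\dag BG_j)\,Y^{1/2}\le\one\otimes Y^{1/2}yY^{1/2}.
\]
Pairing with the Choi operators of an instrument shows that $\Val(\mE,F)\le\Tr[Yy]$. Now combine Lemmas~\ref{lem:value}--\ref{lem:gaussian} with~\eqref{eq:signal} and $\Tr Y\le2\gamma$:
\begin{equation}\label{eq:final}
k(1-\gamma)\le12\gamma\big(20\lambda\sqrt{dh}+3\beta\log d\big).
\end{equation}

Both $k$ and $\log d$ are at most $\sqrt{dh}$. In case (ii), take $\theta=0$. Then $\lambda=\beta=1$, and~\eqref{eq:final} gives $\gamma\ge\eps/277$.

In case (iii), the choice $\theta=0$ gives $k\le241\gamma\sqrt{dh}+36\log d$. Hence $\gamma\ge\eps/482$ when $k\ge72\log d$. For any $k\ge2$, the choice $\theta=1$ gives $\gamma\ge\eps/(553\sqrt k)$.
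\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(iv)]
Take a design on $\C^d$. If $\mE\succeq_1\mE'$, some POVM on $R$ reproduces the statistics of $\{dq_\varphi\varphi\}$ on the target~\cite[Proposition~2]{buscemi}. Measuring it and preparing $\varphi$ maps $\sigma^x$ to $(\tau^x+\one)/(d+1)$. This state is within trace distance $(d-1)/(d+1)$ of $\tau^x$.

Conversely, let $\tau^\varphi=\varphi$ and $\sigma^\varphi=\varphi^T$. Transposing POVMs shows that $\mE\succeq_1\mE'$. Since $\sum_\varphi q_\varphi\varphi\otimes\varphi\le2\,\one/(d(d+1))$, Eq.~\eqref{eq:sdp} gives $\sum_\varphi q_\varphi\Tr[\varphi\,\mT(\sigma^\varphi)]\le2/(d+1)$ for every CPTP map $\mT$. Hence $\delta\ge1-2/(d+1)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The two extension results of Ref.~\cite{buscemi} leave little room for improvement. Commutativity of the target cannot be traded for commutativity of the source, and the ancilla cannot be reduced to dimension $o(d)$. This remains so if both assumptions are made together, if positive maps are accepted in place of channels, and if any fixed error below one is tolerated.

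Three questions remain. For CPTP post-processing of a non-classical source, our bounds on $1-\delta$ differ by a factor $O(\sqrt k)$ when $2\le k<72\log d$. Our converse uses $A^\Gamma\ge0$, which comes from the classical input, so channels with quantum input might approach error one faster. Finally, our examples have exponentially large input alphabets, and we do not know the smallest alphabets that attain the same rates.

\appendix

\section{Proof of the Gaussian inequality}\label{sec:appendix}

We prove Lemma~\ref{lem:gaussian}. Let $G=(g_{\mu i})$ be one of the $G_j$, and put
\[
X=\mathcal R_\theta(G^\dag BG),\qquad K=5\lambda\sqrt{dh},\qquad\kappa=5\lambda\sqrt{d/h}+\beta.
\]
The main step is the operator inequality
\begin{equation}\label{eq:mgf}
\E\,e^{2X/\kappa}\le e^{2K/\kappa}\,\one .
\end{equation}
Exponential bounds of this kind, for Gaussian matrices with operator coefficients, go back to Haagerup and Thorbj{\o}rnsen~\cite{ht}. We prove~\eqref{eq:mgf} in the Fock representation, using exponential weights in the manner of Combes and Thomas~\cite{ct}.

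\emph{Step 1: tridiagonal form.} On polynomials in $g,\bar g$, with the Gaussian inner product, let $a_{\mu i}=\partial/\partial\bar g_{\mu i}$ and $b_{\mu i}=\partial/\partial g_{\mu i}$. These are two independent families of bosonic annihilation operators, with the constant function $1$ as vacuum. Multiplication by $g_{\mu i}$ is $a_{\mu i}+b_{\mu i}^\dag$. By \emph{level $n$} we mean the subspace with $n$ particles of each kind, tensored with $\C^k\otimes\sH$. Each particle has state space $\C^d\otimes\C^k$.

Write $B=\sum\kb\mu\nu\otimes B_{\mu\nu}$, and put
\[
\mathsf A=\sum_{\mu,i}\kb\mu i\otimes a_{\mu i},\qquad\mathsf B=\sum_{\mu,i}\kb\mu i\otimes b^\dag_{\mu i}.
\]
Since $\Tr_{\C^d}B=0$, normal ordering produces no constant term. Multiplication by $G^\dag BG$ therefore equals $\mathsf C+\mathsf C^\dag+\mathsf D_a+\mathsf D_b$, where
\[
\mathsf C=\mathsf A^\dag B\mathsf B,\qquad\mathsf D_a=\mathsf A^\dag B\mathsf A,\qquad
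\mathsf D_b=\sum_{i,l,\mu,\nu}\kb il\otimes B_{\mu\nu}\otimes b_{\nu l}^\dag b_{\mu i}.
\]
The operator $\mathsf C$ raises the level by one, while $\mathsf D_a$ and $\mathsf D_b$ preserve it.

By the commutation relations, on states with $n$ particles of the relevant kind, $\mathsf A\mathsf A^\dag$ is $k$ plus a sum of $n$ swaps, and $\mathsf B^\dag\mathsf B$ is $d$ plus a sum of $n$ swaps. On level $n$ we thus have
\[
\|\mathsf C\|\le\sqrt{(k+n)(d+n)},\qquad\|\mathsf D_a\|\le k+n .
\]
The partial traces of $\mathsf C$ and $\mathsf D_a$ over $\C^k$ have the same form, with $(d,k,B)$ replaced by $(dk,1,B\otimes\one_k)$. Their norms on level $n$ are at most $\sqrt{(1+n)(dk+n)}$ and $1+n$, respectively.

Finally, on level $n$,
\[
\mathcal R_\theta(\mathsf D_b)=\sum_{m=1}^n(\mathbb F_m-\theta)\otimes B^\Gamma_m .
\]
Here $\mathbb F_m$ swaps the external $\C^k$ with the $\C^k$ factor of the $m$th $b$-particle, and $B_m^\Gamma$ acts on $\sH$ and on the $\C^d$ factor of that particle. For $\theta=0$ each term is at most $b$. For $\theta=1$ each term is at most $2$, because $-2\le\mathbb F_m-1\le0$ and $B^\Gamma\ge-\one$.

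In both cases, then, $X$ is block tridiagonal. Its block from level $n$ to level $n+1$ has norm at most $\lambda\sqrt{(k+n)(d+n)}$. Its diagonal block on level $n$ is bounded above by $\lambda(k+n)+\beta n$.

\emph{Step 2: exponential weights.} Let $X_m$ be the compression of $X$ to levels at most $m$, and let $\mathsf N$ be the level operator. Conjugation by $e^{s\mathsf N}$, followed by taking the Hermitian part, multiplies the off-diagonal blocks by $\cosh s$. This is at most $2$ for $0\le s\le1$. Using also $k\le d$, we get
\[
\operatorname{Re}\big(e^{s\mathsf N}X_me^{-s\mathsf N}\big)\le\beta\mathsf N+5\lambda\sqrt{(k+\mathsf N)(d+\mathsf N)}\le K+\kappa\mathsf N .
\]
The last step follows from $k\le h\le d$ and
\[
\sqrt{(k+n)(d+n)}\le\tfrac12\sqrt{d/h}\,(k+n)+\tfrac12\sqrt{h/d}\,(d+n)\le\sqrt{dh}+n\sqrt{d/h}.
\]
For a unit vector $v\in\C^k\otimes\sH$ and $0\le t\le1/\kappa$, let $f(t)=e^{(1-\kappa t)\mathsf N}e^{tX_m}(v\otimes1)$. The derivative of the weight cancels the term $\kappa\mathsf N$, so $\frac d{dt}\|f\|^2\le2K\|f\|^2$. As $\|f(0)\|=1$, evaluation at $t=1/\kappa$ gives
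\[
\langle v\otimes1,\,e^{2X_m/\kappa}(v\otimes1)\rangle\le e^{2K/\kappa}.
\]
The spectral measures of $X_m$ and $X$ in the vector $v\otimes1$ have the same moments up to order $m$. The latter measure is determined by its moments, because $\|X\|\le(k+1)\|G\|^2$ pointwise, and this bound has a finite exponential moment. The measures therefore converge weakly as $m\to\infty$, and Fatou's lemma gives~\eqref{eq:mgf}.

\emph{Step 3: a common majorant.} Let $X^{(j)}=\mathcal R_\theta(G_j^\dag BG_j)$ and $K'=K+\frac32\kappa\log d$. Define
\[
y=K'\one+k\sum_{j=1}^d\Tr_{\C^k}\big(X^{(j)}-K'\big)_+ .
\]
Every $Z\ge0$ on $\C^k\otimes\sH$ satisfies $Z\le k\,\one\otimes\Tr_{\C^k}Z$. Hence $X^{(j)}\le\one\otimes y$ for all $j$. The scalar inequality $z_+\le\frac\kappa2e^{2z/\kappa}$ and~\eqref{eq:mgf} give $\E(X^{(j)}-K')_+\le\kappa/(2d^3)$. Since $dk^2\le d^3$, we conclude that
\[
\E y\le K'+\frac\kappa2\le K+3\kappa\log d\le20\lambda\sqrt{dh}+3\beta\log d .
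\]
This proves Lemma~\ref{lem:gaussian}. \qed

\end{document}
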